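\documentclass[acmsmall,nonacm]{acmart}

\newcommand{\logic}{$\mathcal{L}_{LF}$}
\newcommand{\kw}[1]{\mathtt{#1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\CS}{\mathcal{C}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Inst}{\mathrm{Inst}}
\newcommand{\val}[1]{\langle #1\rangle}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\den}[1]{\llbracket #1\rrbracket}
\newcommand{\cons}{\mathbin{::}}
\newcommand{\ap}{\mathbin{@}}
\newcommand{\ev}[3]{\kw{ev}\ #1\ #2\ #3}
\newcommand{\evs}[3]{\kw{evs}\ #1\ #2\ #3}
\newcommand{\mor}[2]{\kw{mor}\ #1\ #2}

\begin{document}

\title[Retracts of Contexts and the Transport of Theorems]{Retracts of Contexts Characterize the Transport of $\forall\exists$ Theorems about LF Specifications with Auxiliary Judgements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Theorems about specifications in the dependently typed calculus LF are stated relative to a schema that describes the permitted typing contexts, and they must often be reused under a different schema. Existing justifications for such reuse, including the recent one of Johnson and Nadathur, are sufficient conditions based on discarding irrelevant bindings. We give a necessary and sufficient condition. We consider theorems whose quantifiers range over the terms of LF types in a well-formed context, and that may mention auxiliary judgements defined on top of the specification. A context $H$ satisfies all the $\forall\exists$ theorems of this kind that are true for a schema exactly when it is a retract of an instance of the schema. This means that there are substitutions in both directions whose composite fixes the index variables of $H$, those on which types are allowed to depend. For theorems with arbitrary quantifier structure, both composites must fix the index variables. In each case one test theorem, computable from the signature and the two schemas, transports if and only if all the theorems do. These results hold for every signature and for blocks of any order. The $\forall\exists$ result extends to schematically described relations between contexts that share their index variables. For blocks with typed parameters we derive a proof rule whose side condition is a finite certificate verified by type checking. The rule is sound, and it is complete for the transport of all $\forall\exists$ theorems when this is required to persist under the addition of term constants.
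\end{abstract}

\maketitle

\section{Introduction}

The Edinburgh Logical Framework, or LF~\cite{hhp}, represents the judgements of an object system as types and their derivations as terms. When binding is encoded through higher-order abstract syntax, a derivation that descends under a binder adds variables and hypotheses to the LF context. A theorem about the object system must therefore say which contexts it concerns. This is done by a \emph{regular world} in Twelf~\cite{twelf,schurmann}, and by a \emph{context schema} in Beluga~\cite{beluga} and in the logic \logic{} that underlies Adelfa~\cite{ns,adelfa}. Each of these describes contexts as sequences of blocks of bindings.

A theorem proved for one schema $\CS$ is often needed for another schema $\CS'$. Johnson and Nadathur~\cite{jn} call this step \emph{transportation} and ask when it is justified. They answer with a sufficient condition, under which each instance of $\CS'$ becomes an instance of $\CS$ once some irrelevant bindings are deleted. Irrelevance is established through the subordination relation~\cite{virga}, as it is in the world subsumption of Twelf~\cite{hl}.

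Irrelevance is not the only reason why theorems transport. Consider a type $\kw{tm}$ of lambda terms and a declarative equality $\kw{deq}$ with a reflexivity rule $\kw{refl}$. Suppose that a theorem about $\kw{deq}$ is known for contexts made of blocks
\[
  x:\kw{tm},\ y:\kw{tm},\ u:\kw{deq}\ x\ y,
\]
and is needed for contexts made of blocks $x:\kw{tm}$. Every binding here is relevant. Nevertheless, if the theorem says that for all inputs there exist certain outputs, then it can be reused. Inputs in the smaller context are also inputs in the larger one. The outputs found there can be brought back by substituting $x$ for $y$ and $\kw{refl}\ x$ for $u$, and this substitution leaves the inputs unchanged. The smaller context is a \emph{retract} of the larger.

Our main result is that this argument accounts for every case in which all $\forall\exists$ theorems transport. To state it, we fix a set $I$ of \emph{index} families, containing those on whose terms a type may depend. We let theorems mention auxiliary judgements that are defined on top of the specification and that obey the same restriction. We then prove the following for every schema and every well-formed context $H$ compatible with $I$ (Theorem~\ref{thm:main}).
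\begin{itemize}
\item $H$ satisfies all the $\forall\exists$ theorems of the schema if and only if there are a well-formed instance $G$ and substitutions $H\to G\to H$ whose composite fixes the index variables of $H$.
\item $H$ satisfies all the theorems of the schema that are built from connectives and typed term quantifiers if and only if these substitutions can be chosen so that the other composite also fixes the index variables of $G$.
\end{itemize}
The $\forall\exists$ class includes the totality assertions of Twelf. Throughout, ``theorem'' means a true statement, and not one provable in a particular system.

The sufficiency of these conditions is elementary. For necessity we must produce a theorem that fails whenever there is no retraction. The obstacle is that LF judgements are stable under substitution, so none of them can test whether a term is a variable or examine the blocks of the ambient context. We construct instead a judgement which says that a tuple of terms is the \emph{image} of a tuple in some instance of the schema. This property is stable under substitution, and it can be defined by an interpreter for the specification written in LF itself. When the tuple lists the variables of $H$, the property says that $H$ is a retract. The construction yields a single test theorem whose transport is equivalent to that of all the others. It also applies to relations between contexts with the same index variables, a form of the relational style of reasoning that~\cite{jn} leaves for further study.

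Sections~\ref{sec:lf} and~\ref{sec:logic} fix the version of LF and the language of theorems. Section~\ref{sec:retracts} introduces retracts and proves sufficiency, and Section~\ref{sec:test} proves necessity. Section~\ref{sec:schemas} combines the result with subordination and derives a proof rule, whose use is illustrated in Section~\ref{sec:examples}. Related work is discussed in the conclusion.

\section{The Edinburgh Logical Framework}\label{sec:lf}

We first collect the facts about LF that we need. We then use subordination to separate the terms on which types may depend from those that serve only as evidence.

\subsection{Contexts and Morphisms}

We use canonical LF as presented in~\cite{ns}, where the formation rules place no subordination constraint on $\Pi$-types. Signatures are finite. Signatures, contexts and types are well-formed unless we say otherwise. The nominal constants of \logic{} are simply called variables. Terms are $\beta$-normal and $\eta$-long: a variable or constant stands for its $\eta$-expansion, and substitution and application include normalization. Type checking is decidable, and judgements are stable under weakening, substitution and the removal of unused variables~\cite{hl,ns}.

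A \emph{morphism} $\sigma:H\to G$ assigns to each binding $x:A$ of $H$ a term $\sigma(x)$ with $G\vdash\sigma(x):A[\sigma]$. It carries every judgement in $H$ to one in $G$. Composition is written from left to right, so that $X[\sigma\rho]=X[\sigma][\rho]$.

The \emph{head} $|A|$ and the \emph{skeleton} $\sk(A)$ of a type are given by
\[
|a\,\vec M|=\sk(a\,\vec M)=a,\qquad |\Pi x{:}B.\,C|=|C|,\qquad \sk(\Pi x{:}B.\,C)=\sk(B)\to\sk(C).
\]
Both are invariant under substitution.

We sometimes read terms and types as untyped lambda terms, treating families as constants and $\Pi x{:}B.\,C$ as $\Pi\,B\,(\lambda x.C)$. Substitution and application in LF agree with their untyped counterparts up to $=_{\beta\eta}$. We use the following form of the uniqueness of canonical forms.
\begin{quote}
(U)\quad In a given context, two $\beta\eta$-equal types are identical, and so are two $\beta\eta$-equal terms whose types have the same skeleton.
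\end{quote}
Indeed, the two expressions have the same $\beta\eta$-normal form by the Church--Rosser theorem, and the skeletons determine how this is to be $\eta$-expanded.

\subsection{Subordination and Interfaces}

It is convenient to work with the downward closed sets of a subordination relation rather than with the relation.

\begin{definition}
Let $J$ be a set of type families. A type \emph{respects} $J$ if, for each of its subexpressions $\Pi x{:}B.\,C$, $|C|\in J$ implies $|B|\in J$. A \emph{$J$-type} is one in which only families from $J$ occur, or equivalently one that respects $J$ and has its head in $J$. Both notions apply also to skeletons. A \emph{$J$-variable} is a variable with a $J$-type.

A context respects $J$ if its types do. A signature respects $J$ if the types of its constants and the argument types of its families respect $J$, and the argument types of the families in $J$ are $J$-types. The restrictions $G|_J$ and $\Sigma|_J$ retain the families in $J$ and the variables and constants that have $J$-types.
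\end{definition}

As in~\cite{hl}, the condition is imposed on nested $\Pi$-types and on contexts. A condition on the signature alone would not suffice: in the context $x:\kw{tm},f:\kw{tm}\to\kw{nat}$, the variable $x$ occurs in a term of type $\kw{nat}$ whatever the constants may be. The next lemma is a version of the transport of canonical forms in~\cite{hl}.

\begin{lemma}\label{lem:prune}
Let $\Sigma$ and $G$ respect $J$. Then $\Sigma|_J$ is a signature and $G|_J$ is a context over it. The $J$-types in $G$ over $\Sigma$, and the terms of these types, are the same as those in $G|_J$ over $\Sigma|_J$.
\end{lemma}

\begin{proof}
If $h\,M_1\ldots M_n$ has an atomic $J$-type, then the type of $h$ has its head in $J$ and so is a $J$-type. Thus $h$ is retained, and each $M_i$ is checked against a $J$-type. The arguments of a family in $J$ are also checked against $J$-types, and the binders encountered add only $J$-variables. By induction, the derivations in question use only retained declarations. Applying this to the declarations in order shows that the restrictions are well-formed. The converse inclusion is weakening.
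\end{proof}

\begin{definition}
An \emph{interface} is a pair $(\Sigma,I)$ such that $\Sigma$ respects $I$ and the argument types of all its families are $I$-types. A context \emph{over} the interface is a context over $\Sigma$ that respects $I$. For morphisms between such contexts, $\sigma\approx\tau$ means that $\sigma$ and $\tau$ agree on the $I$-variables.
\end{definition}

Every signature forms an interface with the set of all its families, and then $\approx$ is equality and every context is over the interface. In a typical specification one can also take $I$ to contain just the syntactic categories, such as $\kw{tm}$, and to omit the judgements, such as $\kw{deq}$.

\begin{lemma}\label{lem:index}
In a context over $(\Sigma,I)$, let $X$ be a type that respects $I$ or a term of an $I$-type. Then every free variable of $X$ is an $I$-variable. Consequently $\sigma\approx\tau$ implies $X[\sigma]=X[\tau]$, and $\approx$ is preserved by composition on either side.
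\end{lemma}

\begin{proof}
For terms this follows from Lemma~\ref{lem:prune}. For types, use induction: the arguments of an atomic type are terms of $I$-types, and the context continues to respect $I$ when we pass under a $\Pi$. The consequences are immediate.
\end{proof}

\section{Stating Properties of LF Specifications}\label{sec:logic}

We now describe the theorems to be transported and the collections of contexts for which they are asserted.

\subsection{Sentences and their Meaning}

A development usually introduces judgements of its own, such as a size relation on terms. In Twelf, even stating a theorem requires declaring a new family. We allow such declarations provided that they leave the original specification intact.

\begin{definition}
Let $(\Sigma,I)$ be an interface and let $J_0$ be the set of families of $\Sigma$. An \emph{extension} of it is an interface $(\Sigma^+,I^+)$ such that $\Sigma^+$ respects $J_0$, $\Sigma^+|_{J_0}=\Sigma$, and $I^+\cap J_0=I$.
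\end{definition}

A context over $(\Sigma,I)$ is also a context over any extension. By Lemma~\ref{lem:prune}, the types of $\Sigma$ acquire no new terms in it.

\begin{definition}
A \emph{sentence} for $(\Sigma,I)$ consists of an extension $(\Sigma^+,I^+)$ and a closed formula of the grammar
\[
F::=\top\mid\bot\mid F\wedge F\mid F\vee F\mid F\supset F\mid\forall x{:}A.\,F\mid\exists x{:}A.\,F.
\]
Each $A$ must respect $I^+$ and be a type over $\Sigma^+$ in the context of the enclosing quantifiers. Truth in a context $G$ over $(\Sigma,I)$, written $G\models F$, is defined classically, with a quantifier at type $A$ ranging over the terms $M$ such that $G\vdash_{\Sigma^+}M:A$. A \emph{$\forall\exists$ sentence} has the form
\[
\forall\Theta.\ (\exists\Xi_1.\top)\vee\cdots\vee(\exists\Xi_n.\top),\qquad n\geq 0,
\]
where $\Theta$ and the $\Xi_j$ are sequences of bindings.
\end{definition}

Such a $\forall\exists$ sentence is true in $G$ when every morphism $\Theta\to G$ extends to a morphism $(\Theta,\Xi_j)\to G$ for some $j$. The totality assertions of Twelf have this form with $n=1$. When a type is written in place of a formula, it asserts that the type is inhabited. Premises and conclusions of this kind can be absorbed into $\Theta$ and $\Xi_j$.

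Sentences are formulas of \logic{} with one free context variable $\Gamma$. The two quantifiers stand for $\forall x{:}A^-.\,\{\Gamma\vdash x:A\}\supset F$ and $\exists x{:}A^-.\,\{\Gamma\vdash x:A\}\wedge F$, where $A^-$ is the arity type of $A$. We consider only well-formed values for $\Gamma$. Nothing is lost by this for a sentence that begins with $\forall$, since it is vacuously valid in \logic{} for the other values. We do not treat formulas with nested context quantifiers or explicit nominal constants, which the rule of~\cite{jn} does permit.

\subsection{Schemas and Worlds}

A context schema $\CS$ is a finite list of block schemas. Each of these is a sequence of bindings whose types may contain parameters. An instance of $\CS$ is a concatenation of blocks, each obtained from a block schema by renaming its variables and replacing its parameters with terms. The parameters carry arity types in \logic{} and LF types in Twelf. We write $\Inst(\CS)$ for the set of well-formed instances. Our characterization uses only two properties of this set, and they hold under either convention.

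\begin{definition}
A \emph{world} over $(\Sigma,I)$ is a recursively enumerable set of contexts over $(\Sigma,I)$ whose bindings have only finitely many skeletons altogether.
\end{definition}

If the types in $\CS$ respect $I$, then $\Inst(\CS)$ is a world: instances can be enumerated and type checked, and instantiation does not change skeletons.

\section{Retracts of Contexts}\label{sec:retracts}

In this section and the next, an interface $(\Sigma,I)$ is fixed and $G$, $H$ and $E$ denote contexts over it.

\begin{definition}
$H$ is a \emph{retract} of $G$ if there are morphisms $\sigma:H\to G$ and $\rho:G\to H$ with $\sigma\rho\approx\id_H$. It is \emph{equivalent} to $G$ if they can be chosen so that also $\rho\sigma\approx\id_G$.
\end{definition}

The morphisms must provide terms for all the hypotheses of the two contexts, but equations are required only for the $I$-variables.

\begin{theorem}\label{thm:sound}
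\begin{enumerate}
\item If $H$ is a retract of $G$, then every $\forall\exists$ sentence true in $G$ is true in $H$.
\item Equivalent contexts satisfy the same sentences.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:index} for the extension $(\Sigma^+,I^+)$ in which the sentence is stated. The $I^+$-variables of $G$ and $H$ are their $I$-variables.

(1) Let $\theta:\Theta\to H$. As the sentence is true in $G$, the morphism $\theta\sigma$ extends to some $\xi:(\Theta,\Xi_j)\to G$. The restriction of $\xi\rho$ to $\Theta$ is $\theta\sigma\rho\approx\theta$. The types in $\Xi_j$ mention only $I^+$-variables. Hence the assignment that is $\theta$ on $\Theta$ and $\xi\rho$ on $\Xi_j$ is a morphism into $H$.

(2) Say that $\theta:\Theta\to H$ and $\theta':\Theta\to G$ match if $\theta\sigma\approx\theta'$. This is equivalent to $\theta'\rho\approx\theta$. We show by induction on a formula $F$ in the context $\Theta$ that, for matching morphisms, $H\models F[\theta]$ if and only if $G\models F[\theta']$. Only the quantifiers need attention. If $H\vdash M:A[\theta]$, then $M[\sigma]$ has type $A[\theta\sigma]=A[\theta']$ in $G$, and the extensions of $\theta$ by $M$ and of $\theta'$ by $M[\sigma]$ match. Symmetrically, a term $N$ of type $A[\theta']$ in $G$ is matched by $N[\rho]$. The induction hypothesis now settles both quantifiers.
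\end{proof}

\section{A Test Sentence for a World}\label{sec:test}

We now prove the converse of Theorem~\ref{thm:sound} for a world $\K$. The plan is to represent contexts and morphisms by first-order codes, to recognize the members of $\K$ by computing with their codes, and to connect codes with terms of the ambient context by an interpreter.

Fix a finite set $S$ of skeletons that respect $I$. We require it to be closed under subexpressions and to contain the families of $\Sigma$ and the skeletons of their argument types, of the types of the constants of $\Sigma$, and of the bindings in $\K$. An \emph{$S$-context} is one whose bindings have skeletons in $S$. An \emph{expression} of an $S$-context is a type with skeleton in $S$, or a term of an $I$-type with skeleton in $S$.

\subsection{Generic Types}

The interpreter has to handle infinitely many types with finitely many rules, although LF has no quantification over types. This is possible because the types of a given skeleton are the instances of a single type. The construction uses raising~\cite{miller}.

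\begin{lemma}\label{lem:generic}
For each skeleton $s$ that respects $I$ there are a context $\Xi_s$ of $I$-variables and a type $A_s$ in $\Xi_s$ with the following property. For every $E$, the map $\theta\mapsto A_s[\theta]$ is a bijection from the morphisms $\Xi_s\to E$ to the types of skeleton $s$ in $E$.
\end{lemma}

\begin{proof}
By induction on $s$. If $s$ is a family of kind $\Pi\vec x{:}\vec A.\,\mathrm{Type}$, take $\Xi_s=(\vec x:\vec A)$ and $A_s=s\,\vec x$. The claim restates the formation rules for atomic types.

Let $s=s_1\to s_2$, with $\Xi_{s_1}$ and $\Xi_{s_2}$ renamed apart. Suppose that $s_1$ is not an $I$-skeleton. In a type $\Pi x{:}B.\,C$ of skeleton $s$, the variable $x$ then does not occur in $C$, by Lemma~\ref{lem:index}. So we can take $\Xi_s=(\Xi_{s_1},\Xi_{s_2})$ and $A_s=A_{s_1}\to A_{s_2}$.

Otherwise, let $\Xi_{s_2}=(y_1:B_1,\ldots,y_k:B_k)$. Extend $\Xi_{s_1}$ to $\Xi_s$ by the $I$-variables
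\[
\hat y_j:\Pi x{:}A_{s_1}.\,B_j[\hat y_1\,x/y_1,\ldots,\hat y_{j-1}\,x/y_{j-1}],
\]
and let $A_s=\Pi x{:}A_{s_1}.\,A_{s_2}[\hat y_1\,x/y_1,\ldots,\hat y_k\,x/y_k]$. Let $\theta_1:\Xi_{s_1}\to E$ and $B=A_{s_1}[\theta_1]$. The equations $\theta(\hat y_j)=\lambda x.\theta_2(y_j)$ give a bijection between the extensions $\theta$ of $\theta_1$ to $\Xi_s$ and the morphisms $\theta_2:\Xi_{s_2}\to(E,x:B)$. Under it, $A_s[\theta]=\Pi x{:}B.\,A_{s_2}[\theta_2]$. The two induction hypotheses give the claim.
\end{proof}

For a type $A$ of skeleton $s$, let $\theta_A$ be the unique morphism with $A_s[\theta_A]=A$. By uniqueness, $\theta_{A[\rho]}=\theta_A\rho$.

\subsection{An Interpreter for the Signature}

We construct an extension with $I^+=I\cup\{\kw{code},\kw{val},\kw{env}\}$, where the three new families have kind $\mathrm{Type}$.

\paragraph{Codes.}
The type $\kw{code}$ is a first-order data type. Its nullary constructors are $0$, $\epsilon$, and a name $\bar c$ for each constant or family $c$ of $\Sigma$. Its unary constructors are $\kw{up}$ and $\kw{abs}$. Its binary constructors are $\kw{pi}$, $\kw{arr}$, and the left associative infix operators $\ap$ and $\cdot$.

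The expressions of an $S$-context $G$ are coded with de Bruijn indices that count only $I$-variables. The name $\bar x$ of an $I$-variable that is followed in $G$ by exactly $k$ other $I$-variables is $\kw{up}^k\,0$. We put
\[
\code{h\,M_1\ldots M_n}=\bar h\ap\code{M_1}\ap\cdots\ap\code{M_n},\qquad \code{\lambda x.M}=\kw{abs}\,\code{M},
\]
where $h$ is a variable, constant or family. The code of $\Pi x{:}B.\,C$ is $\kw{pi}\,\code B\,\code C$ if $B$ is an $I$-type and $\kw{arr}\,\code B\,\code C$ otherwise. The body of a binder is coded in the extended context. By Lemma~\ref{lem:index}, every variable that is encountered has a name.

The code of $G=(x_1:A_1,\ldots,x_n:A_n)$ is $\epsilon\cdot\code{A_1}\cdot\ldots\cdot\code{A_n}$, each type being coded in the part of $G$ that precedes it. It determines $G$ up to renaming. If $\sigma:H\to G$ is a morphism of $S$-contexts and $y_1,\ldots,y_m$ are the $I$-variables of $H$, then $\code\sigma=\epsilon\cdot\code{\sigma(y_1)}\cdot\ldots\cdot\code{\sigma(y_m)}$.

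An arbitrary code $t$ and a list $L$ of untyped terms determine an untyped term $\den t_L$ as follows, where $x$ is fresh and the result is undefined if no clause applies:
\begin{gather*}
\den 0_{N\cons L}=N,\qquad \den{\kw{up}\,t}_{N\cons L}=\den t_L,\qquad \den{\bar c}_L=c,\\
\den{t\ap u}_L=\den t_L\,\den u_L,\qquad \den{\kw{abs}\,t}_L=\lambda x.\den t_{x\cons L},\\
\den{\kw{pi}\,t\,u}_L=\Pi\,\den t_L\,(\lambda x.\den u_{x\cons L}),\qquad \den{\kw{arr}\,t\,u}_L=\Pi\,\den t_L\,(\lambda x.\den u_L).
\end{gather*}

\paragraph{Values and environments.}
The type $\kw{env}$ is that of lists of values, built from $\kw{nil}$ and $\cons$. The constructors of values are
\[
\kw{typ}_s:\Pi\Xi_s.\,\kw{val}\quad(s\in S),\qquad
\kw{obj}_s:\Pi\Xi_s.\,A_s\to\kw{val}\quad(s\in S\text{ an $I$-skeleton}).
\]
For a type $A$ of skeleton $s\in S$ we write $\val A$ for $\kw{typ}_s\,\theta_A$, where $\theta_A$ is used as a list of arguments. If $A$ is an $I$-type and $M:A$, we write $\val M$ for $\kw{obj}_s\,\theta_A\,M$, leaving $A$ implicit. Both operations commute with substitution. For a morphism $\rho$ out of an $S$-context with $I$-variables $y_1,\ldots,y_m$, we put
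\[
\val\rho=\val{\rho(y_m)}\cons\cdots\cons\val{\rho(y_1)}\cons\kw{nil}.
\]

A context $E$ over $(\Sigma,I)$ declares no variable whose type has a new head. Hence every code in $E$ is closed, every environment is an explicit list, and every value is $\val X$ for a unique term or type $X$ over $\Sigma$, which we call its \emph{content}. When $L$ is an environment, $\den t_L$ refers to the list of contents of $L$.

\begin{figure}[t]
\[
\begin{array}{ll}
\text{(zero)} & \ev{(V\cons L)}{0}{V}\\
\text{(up)} & \ev LtV\to\ev{(W\cons L)}{(\kw{up}\,t)}{V}\\
\text{(con)} & \ev L{\bar c}{\val c}\\
\text{(fam)} & \ev L{t_1}{\val{x_1}}\to\cdots\to\ev L{t_n}{\val{x_n}}\to\ev L{(\bar a\ap t_1\ap\cdots\ap t_n)}{\val{a\,\vec x}}\\
\text{(app)} & \ev Lt{\val f}\to\ev Lu{\val x}\to\ev L{(t\ap u)}{\val{f\,x}}\\
\text{(abs)} & (\Pi x{:}B.\,\ev{(\val x\cons L)}t{\val{f\,x}})\to\ev L{(\kw{abs}\,t)}{\val f}\\
\text{(pi)} & \ev Lt{\val B}\to(\Pi x{:}B.\,\ev{(\val x\cons L)}u{\val C})\to\ev L{(\kw{pi}\,t\,u)}{\val{\Pi x{:}B.\,C}}\\
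\text{(arr)} & \ev Lt{\val B}\to\ev Lu{\val C}\to\ev L{(\kw{arr}\,t\,u)}{\val{B\to C}}\\[4pt]
\text{(e0)} & \evs L\epsilon{\kw{nil}}\\
\text{(e1)} & \evs Lr{L'}\to\ev LtV\to\evs L{(r\cdot t)}{(V\cons L')}\\[4pt]
\text{(m0)} & \mor\epsilon{\kw{nil}}\\
\text{(m1)} & \mor gL\to\ev Lt{\val{A_s}}\to\Pi x{:}A_s.\,\mor{(g\cdot t)}{(\val x\cons L)}\\
\text{(m2)} & \mor gL\to\ev Lt{\val{A_s}}\to A_s\to\mor{(g\cdot t)}{L}
\end{array}
\]
\caption{The types of the constants that define the interpreter}\label{fig:interp}
\end{figure}

\paragraph{Judgements.}
We declare the families
\begin{gather*}
\kw{ev}:\kw{env}\to\kw{code}\to\kw{val}\to\mathrm{Type},\qquad
\kw{evs}:\kw{env}\to\kw{code}\to\kw{env}\to\mathrm{Type},\\
\kw{mor}:\kw{code}\to\kw{env}\to\mathrm{Type},
\end{gather*}
with constants whose types are shown in Figure~\ref{fig:interp}. The free variables of each type, including those of the relevant $\Xi_s$, are bound by $\Pi$ at the front. Some of the rules have finitely many copies.
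\begin{itemize}
\item There is a copy of (con) for each constant $c$ of $\Sigma$ with an $I$-type, and one of (fam) for each family $a:\Pi\vec x{:}\vec A.\,\mathrm{Type}$ of $\Sigma$.
\item For each function skeleton $s\in S$, write $A_s=\Pi x{:}B.\,C$. There is a copy of (pi) if $B$ is an $I$-type, and one of (arr) otherwise. If $A_s$ is an $I$-type, there are also copies of (app) and (abs), with $f:A_s$ and $x:B$.
\item For each $s\in S$ there is a copy of (m1) if $s$ is an $I$-skeleton, and one of (m2) otherwise.
\end{itemize}
By Lemma~\ref{lem:generic}, and because $\val\cdot$ commutes with substitution, the instances of the copy for $s$ are exactly the displayed rules for all the types of skeleton $s$.

Finally, we need three recursively enumerable relations on codes.
\begin{itemize}
\item $\kw{ctx}\ c$ holds if $c=\code H$ for an $S$-context $H$.
\item $\kw{into}\ c\ g\ r$ holds if $c=\code H$, $g=\code G$ and $r=\code\sigma$ for an $S$-context $H$, some $G\in\K$ and some $\sigma:H\to G$.
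\item $\kw{conv}\ t\ u$ holds if $\den t_L$ and $\den u_L$ are defined and $\beta\eta$-equal for some list $L$ of distinct variables. The choice of a sufficiently long such list is immaterial.
\end{itemize}
Every recursively enumerable relation on the ground terms of a finite first-order signature is defined by a finite Horn program that uses auxiliary predicates but no further function symbols~\cite{an}. We add such programs for the three relations, with predicates as families indexed by $\kw{code}$ and clauses as constants. In any $E$, an instance of one of these three families is inhabited exactly when the relation holds.

The result is an extension of $(\Sigma,I)$. Every new constant has a new head, and new families never occur inside a type with an old head. The new kinds mention only $\kw{code}$, $\kw{val}$ and $\kw{env}$. The constructors of these three types take only arguments of $I^+$-types, since each $\Xi_s$ consists of $I$-variables. The remaining constants have heads outside $I^+$, and the old types that they mention respect $I$.

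\subsection{Properties of the Interpreter}

The first lemma shows that the intended evaluations can be derived. The other two show that every derivation has the intended meaning.

\begin{lemma}\label{lem:complete}
Let $G$ and $H$ be $S$-contexts, let $X$ be an expression of $G$, and let $\sigma:H\to G$ and $\rho:G\to E$. Then the following types are inhabited in $E$:
\[
\ev{\val\rho}{\code X}{\val{X[\rho]}},\qquad \evs{\val\rho}{\code\sigma}{\val{\sigma\rho}},\qquad \mor{\code G}{\val\rho}.
\]
\end{lemma}

\begin{proof}
It suffices to treat $E=G$ and $\rho=\id_G$. Applying $\rho$ to the inhabitants then gives the general case, because codes are closed and $\val\cdot$ commutes with substitution.

For the first type we use induction on $X$, for all $G$ at once. If $X$ is a term $h\,M_1\ldots M_n$, then $h$ has an $I$-type with skeleton in $S$, and so do the $M_i$ and the partial applications of $h$. We evaluate $\bar h$ to $\val h$ by (con), or by (zero) and (up), and use (app) $n$ times with the induction hypothesis. An atomic type is handled by (fam). For an abstraction, or a $\Pi$-type whose domain $B$ is an $I$-type, we apply the induction hypothesis to the body in the $S$-context $(G,x:B)$, whose identity has the environment $\val x\cons\val{\id_G}$. Abstracting over $x$ gives the higher-order premise of (abs) or (pi). The remaining premise of (pi), and both premises of (arr), come from the induction hypothesis in $G$.

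The second type is inhabited by (e0), (e1) and the first claim. For the third, use induction on $G$. For $(G,x:A)$, weaken the inhabitants of $\mor{\code G}{\val{\id_G}}$ and $\ev{\val{\id_G}}{\code A}{\val A}$, and apply (m1) or (m2) to them and to $x$.
\end{proof}

\begin{lemma}\label{lem:ev}
If $\ev LtV$ is inhabited in $E$, then $\den t_L$ is defined and is $\beta\eta$-equal to the content of $V$.
\end{lemma}

\begin{proof}
By induction on the size of the inhabitant, for all $E$ at once. Its head must be one of the constants for $\kw{ev}$. The cases (zero), (up), (con), (fam), (app) and (arr) follow directly from the induction hypothesis and the corresponding clauses for $\den\cdot$.

In the case (abs), let $V=\val M$. The premise is inhabited by some $\lambda x.D$, where $x$ is not free in $L$ or $M$. The context $(E,x:B)$ is again over $(\Sigma,I)$, and the content of $\val x$ is $\eta$-equal to $x$. The induction hypothesis for $D$ gives $\den t_{x\cons L}=_{\beta\eta}M\,x$. Therefore $\den{\kw{abs}\,t}_L=_{\beta\eta}\lambda x.M\,x=_{\beta\eta}M$. In the case (pi), the same reasoning gives $\den t_L=_{\beta\eta}B$ and $\den u_{x\cons L}=_{\beta\eta}C$, and so $\den{\kw{pi}\,t\,u}_L=_{\beta\eta}\Pi x{:}B.\,C$.
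\end{proof}

\begin{lemma}\label{lem:reflect}
Let $G$ and $H$ be $S$-contexts.
\begin{enumerate}
\item If $\mor{\code G}L$ is inhabited in $E$, then $L=\val\rho$ for some $\rho:G\to E$.
\item Let $\sigma:H\to G$, $\rho:G\to E$ and $\tau:H\to E$. If $\evs{\val\rho}{\code\sigma}{\val\tau}$ is inhabited in $E$, then $\sigma\rho\approx\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an expression $X$ of $G$, an induction on $X$ shows that $\den{\code X}_{\val\rho}$ is the result of substituting $\rho$ into $X$ without normalizing. Hence, by Lemma~\ref{lem:ev},
\begin{equation}\label{eq:content}
\text{if }\ev{\val\rho}{\code X}V\text{ is inhabited, then the content of $V$ is $\beta\eta$-equal to }X[\rho].
\end{equation}

(1) We use induction on $G$. If $G$ is empty, only (m0) applies. Let $G=(G_0,x:A)$. The inhabitant is formed by (m1) or (m2) for some $s$. It provides a type $B$ of skeleton $s$, a term $N:B$, and inhabitants of $\mor{\code{G_0}}{L_0}$ and $\ev{L_0}{\code A}{\val B}$. By induction, $L_0=\val{\rho_0}$ for some $\rho_0:G_0\to E$. By~\eqref{eq:content} and (U), $B=A[\rho_0]$. Thus $\rho_0$ extends to a morphism $\rho$ with $\rho(x)=N$. Since $s=\sk(A)$, the rule is (m1) exactly when $x$ is an $I$-variable, and so $L=\val\rho$.

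(2) Inverting (e1) repeatedly shows that $\ev{\val\rho}{\code{\sigma(y)}}{\val{\tau(y)}}$ is inhabited for each $I$-variable $y$ of $H$. By~\eqref{eq:content} and (U), $\tau(y)=\sigma(y)[\rho]$.
\end{proof}

\subsection{The Characterization}

In the following sentences, $c,g,r,t,u$ range over codes, $L,L'$ over environments and $V$ over values.
\begin{align*}
T_\K:\quad & \forall c,L.\ \kw{ctx}\ c\supset\mor cL\supset\exists g,r,L'.\ \kw{into}\ c\ g\ r\wedge\mor g{L'}\wedge\evs{L'}rL\\[3pt]
U_\K:\quad & \exists g,L'.\ \mor g{L'}\\
&\qquad\wedge(\forall c,L.\ \kw{ctx}\ c\supset\mor cL\supset\exists r.\ \kw{into}\ c\ g\ r\wedge\evs{L'}rL)\\
&\qquad\wedge(\forall t,u,V.\ \ev{L'}tV\supset\ev{L'}uV\supset\kw{conv}\ t\ u)
\end{align*}
The first is a $\forall\exists$ sentence with one disjunct. It says that every morphism from an $S$-context into the ambient context factors, up to $\approx$, through a member of $\K$. The second says that they all factor through one morphism, which is moreover injective on expressions.

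\begin{theorem}\label{thm:test}
An $S$-context $H$ satisfies $T_\K$ if and only if it is a retract of a member of $\K$. It satisfies $U_\K$ if and only if it is equivalent to a member of $\K$.
\end{theorem}

\begin{proof}
We first show that both sentences are true in every $G\in\K$. In both, take $g=\code G$ and $L'=\val{\id_G}$, so that $\mor g{L'}$ is inhabited by Lemma~\ref{lem:complete}. Suppose that $\kw{ctx}\ c$ and $\mor cL$ are inhabited in $G$. Then $c=\code{H_0}$ for an $S$-context $H_0$, and Lemma~\ref{lem:reflect}(1) gives $L=\val\sigma$ for some $\sigma:H_0\to G$. With $r=\code\sigma$, the relation $\kw{into}\ c\ g\ r$ holds, and $\evs{L'}rL$ is inhabited by Lemma~\ref{lem:complete}. The last conjunct of $U_\K$ follows from Lemma~\ref{lem:ev}, because the contents of $L'$ are $\eta$-equal to distinct variables. Theorem~\ref{thm:sound} now gives the two ``if'' directions.

Suppose that $H$ satisfies either sentence. Take $c=\code H$ and $L=\val{\id_H}$, for which the premises hold by Lemma~\ref{lem:complete}. We obtain $g$, $r$ and $L'$ such that $\kw{into}\ c\ g\ r$, $\mor g{L'}$ and $\evs{L'}rL$ are inhabited in $H$. Since $c$ determines $H$ up to renaming, $g=\code G$ and $r=\code\sigma$ for some $G\in\K$ and $\sigma:H\to G$. By Lemma~\ref{lem:reflect}(1), $L'=\val\rho$ for some $\rho:G\to H$. By Lemma~\ref{lem:reflect}(2), $\sigma\rho\approx\id_H$. Thus $H$ is a retract of $G$.

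If the sentence is $U_\K$, its last conjunct holds for this $L'$. Let $y$ be an $I$-variable of $G$. Both $y$ and $y[\rho\sigma]$ are expressions of $G$. Since $\rho\sigma\rho\approx\rho$, their images under $\rho$ coincide, as do the images of their types. By Lemma~\ref{lem:complete}, their codes evaluate in $\val\rho$ to the same value. Hence the codes are related by $\kw{conv}$, which means that $y=_{\beta\eta}y[\rho\sigma]$. By (U), $\rho\sigma\approx\id_G$.
\end{proof}

The main result follows.

\begin{theorem}\label{thm:main}
Let $\K$ be a world and $H$ a context over an interface $(\Sigma,I)$, and let sentences range over all the extensions of this interface.
\begin{enumerate}
\item Every $\forall\exists$ sentence that is true throughout $\K$ is true in $H$ if and only if $H$ is a retract of a member of $\K$.
\item Every sentence that is true throughout $\K$ is true in $H$ if and only if $H$ is equivalent to a member of $\K$.
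\end{enumerate}
\end{theorem}

\begin{proof}
The conditions are sufficient by Theorem~\ref{thm:sound}. For necessity, choose $S$ large enough that $H$ is an $S$-context. By Theorem~\ref{thm:test}, $T_\K$ and $U_\K$ are true throughout $\K$, and their truth in $H$ gives the respective conditions.
\end{proof}

Auxiliary judgements cannot be dispensed with here. Let $\Sigma$ declare just a type $a$ and a constant $c:a$, let $I=\{a\}$, and let $\K$ contain only the empty context. Every type is inhabited and none depends on a term, so a sentence written in $\Sigma$ itself has the same truth value in all contexts. Yet $x:a$ is not a retract of the empty context. The two are separated by $\forall y{:}a.\,p\ y$, where $p$ is a new family whose only constant has type $p\ c$.

\subsection{Relations Between Contexts}

In the relational style of reasoning~\cite{fmp}, a theorem refers to several contexts that make different assumptions about the same variables. Fix $k\geq1$, and call $(G_1,\ldots,G_k)$ a \emph{tuple} if $G_1|_I=\cdots=G_k|_I$. A morphism of tuples consists of morphisms $\sigma_i:H_i\to G_i$ that agree on the $I$-variables. Retracts are defined as before. A \emph{relational world} is a recursively enumerable set of tuples whose bindings have finitely many skeletons. This includes any set of tuples generated by adding related blocks from finitely many schematic patterns.

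A \emph{relational sentence} labels each quantifier with the component in which it is to be interpreted. By Lemmas~\ref{lem:prune} and~\ref{lem:index}, the label is immaterial for an $I^+$-type, and every instantiated type is well-formed in every component.

\begin{theorem}\label{thm:rel}
A tuple satisfies all the relational $\forall\exists$ sentences that are true throughout a relational world $\K$ if and only if it is a retract of a member of $\K$.
\end{theorem}

\begin{proof}
For sufficiency, repeat the proof of Theorem~\ref{thm:sound}(1), applying $\sigma_i$ and $\rho_i$ to the values of the variables labelled $i$. This respects types, because types depend only on the values of $I^+$-variables, and on these all the components of a morphism act alike.

For necessity, choose $S$ to cover $\K$ and the given tuple. Observe that $\code{\sigma_i}$ and $\val{\sigma_i}$ do not depend on $i$ when $\vec\sigma$ is a morphism of tuples. Conversely, morphisms $\sigma_i:H_i\to G_i$ with the same environment $\val{\sigma_i}$ form a morphism of tuples. Let $\kw{ctx}\ \vec c$ say that $\vec c$ codes a tuple of $S$-contexts. Let $\kw{into}\ \vec c\ \vec g\ r$ say that, in addition, $\vec g$ codes a member of $\K$ and $r$ codes a morphism into it from the first tuple. Consider
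\[
\forall\vec c,L.\ \kw{ctx}\ \vec c\supset\bigwedge_i\mor{c_i}L\supset\exists\vec g,r,L'.\ \kw{into}\ \vec c\ \vec g\ r\wedge\bigwedge_i\mor{g_i}{L'}\wedge\evs{L'}rL,
\]
where the $i$th conjunct of each $\bigwedge$ has label $i$ and everything else has label $1$.

In $\vec G\in\K$, the premises and Lemma~\ref{lem:reflect}(1) give a morphism of tuples $\vec\sigma$ into $\vec G$ with environment $L$. By Lemma~\ref{lem:complete}, the conclusion holds with $g_i=\code{G_i}$, $r=\code{\sigma_1}$ and $L'=\val{\id_{G_1}}$. So the sentence is true throughout $\K$. If it is true in $\vec H$, take $c_i=\code{H_i}$ and $L=\val{\id_{H_1}}$. The conclusion gives $\vec G\in\K$ and $\vec\sigma:\vec H\to\vec G$. Lemma~\ref{lem:reflect}(1) gives $\vec\rho:\vec G\to\vec H$ with environment $L'$. Lemma~\ref{lem:reflect}(2) shows that the composite fixes the common $I$-variables.
\end{proof}

\section{Transporting Theorems Between Context Schemas}\label{sec:schemas}

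We return to the setting of two schemas. We first state the exact condition for transport when some bindings are irrelevant, and then turn it into a proof rule.

\subsection{The Exact Condition}

Let $\CS$ and $\CS'$ be schemas over a signature $\Sigma'$. Let $O$ be a set of families that is respected by $\Sigma'$ and by the types in both schemas. We think of $\Sigma=\Sigma'|_O$ as the signature of a library. Let $(\Sigma,I)$ be an interface such that the $O$-types in the two schemas respect $I$.

A sentence for $(\Sigma,I)$ is interpreted in an instance of either schema by adding its auxiliary declarations, under fresh names, to $\Sigma'$.\footnote{This creates no new well-formed instances. By Lemma~\ref{lem:prune}, the new constants cannot occur in such an instance or in a value for an LF-typed parameter. An occurrence in a value for an arity-typed parameter must therefore vanish on normalization, and it can be replaced by a nominal constant.} We say that it \emph{transports} if its truth throughout $\Inst(\CS)$ implies its truth throughout $\Inst(\CS')$.

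\begin{theorem}\label{thm:schemas}
Under these assumptions, let $\K=\{G|_O\mid G\in\Inst(\CS)\}$, and let $S$ cover the $O$-types in both schemas. The following are equivalent.
\begin{enumerate}
\item Every $\forall\exists$ sentence for $(\Sigma,I)$ transports from $\CS$ to $\CS'$.
\item For each $H\in\Inst(\CS')$ there is a $G\in\Inst(\CS)$ such that $H|_O$ is a retract of $G|_O$.
\item The single sentence $T_\K$ is true throughout $\Inst(\CS')$.
\end{enumerate}
The same holds for arbitrary sentences, with equivalence in place of retraction and $U_\K$ in place of $T_\K$.
\end{theorem}

\begin{proof}
The union of $\Sigma'$ with an extension $\Sigma^+$ respects the set consisting of $O$ and the new families, and its restriction to this set is $\Sigma^+$. By Lemma~\ref{lem:prune}, each quantifier of a sentence has the same range in an instance $H$ as in $H|_O$. So the sentence has the same truth value in both. Since $\K$ is a world, Theorems~\ref{thm:test} and~\ref{thm:main} apply to each $H|_O$.
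\end{proof}

The test sentences are computable from $\Sigma'$, $O$, $I$ and the schemas. Transport by subordination alone is the case of (2) in which $H|_O$ and $G|_O$ coincide. The general condition cannot be captured by any recursively enumerable side condition, for the following reason.

\begin{proposition}\label{prop:hard}
Deciding condition (1) of Theorem~\ref{thm:schemas}, given $\Sigma'$, $O$, $I$, $\CS$ and $\CS'$, is $\Pi^0_2$-complete.
\end{proposition}

\begin{proof}
Condition (2) is $\Pi^0_2$. For hardness, take a Turing machine and define by Horn clauses a family $\kw{halt}$ on the numerals of a type $\kw{nat}$ that holds of the inputs on which it halts. Add a family $a:\kw{nat}\to\mathrm{Type}$ without constants. Let $O$ contain all the families and let $I=\{\kw{nat}\}$. Give $\CS'$ the block $(x:a\ N)$ and $\CS$ the block $(x:a\ N,\ y:\kw{halt}\ N)$, where $N$ is a parameter.

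If the machine is total, we obtain retractions by sending each $x$ to itself and each $y$ to a closed derivation. Conversely, let $(x:a\ N)$ be a retract of $G\in\Inst(\CS)$. Then $\sigma(x)$ is a variable of type $a\ N$, so $G$ contains some $y:\kw{halt}\ N$. The term $\rho(y)$ derives $\kw{halt}\ N$, and it is closed by Lemma~\ref{lem:prune}. Thus (2) holds exactly when the machine is total.
\end{proof}

\subsection{A Proof Rule Based on Certificates}

A finite condition is obtained by asking for one retraction per block, uniform in the parameters. For this we use parameters with LF types. A \emph{typed block} $(\Xi;\Delta)$ is a context $\Xi,\Delta$ over $(\Sigma,I)$ that is divided into parameters $\Xi$ and bindings $\Delta$. \emph{Appending} it to $G$ means forming $G,\Delta[\theta]$ for some $\theta:\Xi\to G$, with the variables of $\Delta$ chosen fresh. We then write $\theta^+:(\Xi,\Delta)\to(G,\Delta[\theta])$ for the extension of $\theta$ by the identity on $\Delta$. A \emph{typed schema} is a finite set of typed blocks, and its instances are obtained by repeatedly appending them to the empty context.

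\begin{definition}
A \emph{certificate} for $(\Xi;\Delta)$ over a typed schema $\CS$ consists of a context $\Xi,\Lambda$, obtained from $\Xi$ by successively appending blocks of $\CS$, and morphisms
\[
\sigma_0:(\Xi,\Delta)\to(\Xi,\Lambda),\qquad\rho_0:(\Xi,\Lambda)\to(\Xi,\Delta)
\]
that are the identity on $\Xi$ and satisfy $\sigma_0\rho_0\approx\id$. It is \emph{two-sided} if also $\rho_0\sigma_0\approx\id$.
\end{definition}

A certificate, presented together with the instantiations that produce $\Lambda$, is verified by type checking and comparing terms. For a $\forall\exists$ sentence $F$ that begins with a universal quantifier, the proposed rule is
\[
\frac{\Pi\,\Gamma:\CS.\,F\qquad\text{every block of $\CS'$ has a certificate over $\CS$}}{\Pi\,\Gamma:\CS'.\,F}\,.
\]
It applies to schemas of \logic{} whenever their well-formed instances are those of typed schemas, as is the case for well-formed blocks without parameters. The next theorem shows that it is sound and identifies what it is complete for.

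\begin{theorem}\label{thm:rule}
For typed schemas $\CS$ and $\CS'$ over $(\Sigma,I)$, the following are equivalent.
\begin{enumerate}
\item Every block of $\CS'$ has a certificate over $\CS$.
\item For every interface $(\Sigma^*,I)$ obtained by adding zero or more term constants to $\Sigma$, every $\forall\exists$ sentence for $(\Sigma^*,I)$ transports from $\CS$ to $\CS'$, the instances being taken over $\Sigma^*$.
\end{enumerate}
The same holds for two-sided certificates and arbitrary sentences. If the blocks of $\CS'$ have no parameters, it suffices to take $\Sigma^*=\Sigma$ in (2).
\end{theorem}

\begin{proof}
Assume (1). Certificates remain valid over $\Sigma^*$. By Theorem~\ref{thm:sound}, it suffices to show that each instance of $\CS'$ is a retract of an instance of $\CS$. We use induction on the number of blocks, the empty context being trivial.

Let $\sigma$ and $\rho$ exhibit $H$ as a retract of an instance $G$ of $\CS$. Let $H'=(H,\Delta[\theta])$, where $(\Xi;\Delta)$ has the certificate $\Lambda,\sigma_0,\rho_0$. Put $\psi=\theta\sigma$ and $G'=(G,\Lambda[\psi])$. Composing the instantiations that produce $\Lambda$ with $\psi^+$ shows that $G'$ is an instance of $\CS$. Extend $\sigma$ and $\rho$ by
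\[
\sigma'(x)=\sigma_0(x)[\psi^+]\quad(x\text{ in }\Delta),\qquad
\rho'(y)=\rho_0(y)[\theta^+]\quad(y\text{ in }\Lambda).
\]
These definitions, together with $\psi=\theta\sigma$ and $\psi\rho\approx\theta$, give
\[
\theta^+\sigma'=\sigma_0\psi^+,\qquad\psi^+\rho'\approx\rho_0\theta^+.
\]
For $x:A$ in $\Delta$, the term $\sigma'(x)$ has type $A[\sigma_0\psi^+]=A[\theta^+][\sigma']$, so $\sigma':H'\to G'$ is a morphism. For $y:B$ in $\Lambda$, the term $\rho'(y)$ has type $B[\rho_0\theta^+]$. This is $B[\psi^+][\rho']$ because $B$ mentions only $I$-variables, so $\rho':G'\to H'$ is a morphism. Now
\[
\theta^+\sigma'\rho'=\sigma_0\psi^+\rho'\approx\sigma_0\rho_0\theta^+\approx\theta^+.
\]
Hence $\sigma'\rho'$ fixes the $I$-variables of $\Delta$, as well as those of $H$. In the two-sided case we also have $\psi^+\rho'\sigma'\approx\rho_0\sigma_0\psi^+\approx\psi^+$, so the induction yields equivalences.

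Assume (2), and let $(\Xi;\Delta)$ be a block of $\CS'$. Form $\Sigma^*$ by declaring the variables of $\Xi$ as constants. Then $\Delta$ is an instance of $\CS'$ over $\Sigma^*$. By Theorem~\ref{thm:main} it is a retract of some instance $\Lambda$ of $\CS$ over $\Sigma^*$, or is equivalent to one if all sentences transport. Reading the new constants as variables again gives the certificate. If $\Xi$ is empty, then $\Sigma^*=\Sigma$.
\end{proof}

The rule can be combined with subordination. Suppose that $\CS$ is written in the library signature $\Sigma'|_O$ and that the typed blocks of $\CS'$ respect $O$. By Lemma~\ref{lem:prune}, the restriction of an instance of $\CS'$ is generated by the blocks $(\Xi|_O;\Delta|_O)$. It is therefore enough to give certificates for these.

\section{Using the Results in Reasoning}\label{sec:examples}

We consider lambda terms of type $\kw{tm}$, built from $\kw{app}$ and $\kw{lam}$, with the algorithmic and declarative equalities $\kw{aeq}$ and $\kw{deq}$ of~\cite{fmp}. The latter has the rule $\kw{refl}:\Pi x{:}\kw{tm}.\,\kw{deq}\ x\ x$. We take $I=\{\kw{tm}\}$ unless we say otherwise.

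\begin{example}
Let $\CS$ have the block $(x:\kw{tm},\ u:\kw{aeq}\ x\ x)$, and let the block of $\CS'$ contain in addition $v:\kw{deq}\ x\ x$. Subordination cannot remove $v$ for a theorem that mentions $\kw{deq}$. However, sending $v$ to $\kw{refl}\ x$ in one direction and using the inclusion in the other gives a two-sided certificate. Every sentence therefore transports.

The choice of $I$ matters. If $\kw{deq}\in I$, so that theorems may inspect its derivations, then a retraction must fix $v$. This is impossible, since any image of $v$ in an instance of $\CS$ has a constant at its head. Some $\forall\exists$ sentence then fails to transport.
\end{example}

\begin{example}
For the schemas of the introduction, take $\Lambda=(x:\kw{tm},\ y:\kw{tm},\ u:\kw{deq}\ x\ y)$. Let $\sigma_0$ be the inclusion, and let $\rho_0$ send $x$ and $y$ to $x$ and $u$ to $\kw{refl}\ x$. This certificate transports every $\forall\exists$ sentence.

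The restriction to $\forall\exists$ sentences is needed. Define auxiliary judgements $\kw{eq}$ for identity and $\kw{con}$ for being headed by $\kw{app}$ or $\kw{lam}$. The sentence
\[
\forall M{:}\kw{tm}.\ \kw{con}\ M\vee\exists N{:}\kw{tm}.\ (\kw{con}\ N\supset\bot)\wedge(\kw{eq}\ M\ N\supset\bot)
\]
is true when variables come in pairs and false in $x:\kw{tm}$.
\end{example}

\begin{example}
Neither morphism in a certificate need be an inclusion. The block $x:\kw{tm}$ has a certificate over the schema with the block $f:\kw{tm}\to\kw{tm}$, given by $\sigma_0(x)=f\,(\kw{lam}\,(\lambda z.z))$ and $\rho_0(f)=\lambda z.x$. Thus $\forall\exists$ theorems about terms with second-order variables specialize to terms with ordinary variables.
\end{example}

\begin{example}
Consider the size relation of~\cite{jn}, with $I=\{\kw{tm},\kw{nat}\}$. Let $\CS$ have the block $(x:\kw{tm},\ y:\kw{size}\ x\ (\kw{s}\ \kw{z}))$, and let $H=(x:\kw{tm})$. In a retraction, $\sigma(x)$ would have to be a variable that $\rho$ sends to $x$. Then $\rho$ would have to derive $\kw{size}\ x\ (\kw{s}\ \kw{z})$ in $H$, which cannot be done. Theorem~\ref{thm:main} predicts that some $\forall\exists$ theorem of $\CS$ fails in $H$, and the statement that every term has a size is one.
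\end{example}

\section{Conclusion}

We have determined when all the $\forall\exists$ theorems, and when all the theorems with typed term quantifiers, can be transported between two context schemas, given that theorems may use auxiliary judgements. The conditions are retraction and equivalence of contexts. Each is expressed by a single test sentence, and for typed schemas each has a finite form that is exact under the addition of constants.

The closest earlier work is the context schema subsumption of Johnson and Nadathur~\cite{jn}, from which we take the problem, and the world subsumption described by Harper and Licata~\cite{hl}. Both rest on Virga's dependence relation~\cite{virga} and give sufficient conditions. The rule of~\cite{jn} is fully automatic, whereas our certificates must be supplied or searched for, and our rule has not been implemented. Felty, Momigliano and Pientka~\cite{fmp} catalogue the structural and substitution properties of schematic contexts and provide benchmarks for context relations. We are not aware of a published converse to any of these transport principles.

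Several of our tools are familiar. The argument for Theorem~\ref{thm:sound}(1) is the one which shows that injectivity classes are closed under retracts~\cite{ar}, adapted to equality on index variables. Part (2) is a back-and-forth argument of the kind used for first-order logic with dependent sorts~\cite{makkai}. The composition of certificates parallels the treatment of retracts of cell complexes in homotopy theory~\cite{hovey}. Relating de Bruijn terms to higher-order abstract syntax inside LF is an established technique~\cite{hp}, as is representing contexts explicitly~\cite{crary}. Definable retractions have been studied for their own sake in the simply typed lambda calculus~\cite{dps,ru,stirling}. What is new here is that retraction is \emph{necessary} for transport, and that one finite extension of an arbitrary LF signature suffices to test it for a given pair of schemas.

Two questions remain open. Our results concern truth, and the theorems that are provable in Twelf or Adelfa might transport under weaker conditions than the true ones. Also, Theorem~\ref{thm:rel} assumes that related contexts have the same index variables, and we do not know the exact condition without this assumption.

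\end{document}
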